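# Error Amplification in Sequential Exchange Monte Carlo: A Worst-Case Exponential Lower Bound for Any Number of MCMC Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential exchange Monte Carlo (SEMC) combines replica exchange with sequential Monte Carlo samplers (SMCS), and it is known to converge for a fixed number $L$ of temperatures. In this study, we determine how its worst-case sample size grows with $L$ when the temperatures and kernels are fixed in advance. We construct a one-dimensional problem with an almost constant exchange rate on which SEMC fails for all sample sizes between a constant and $e^{cL}$, whatever the number of MCMC steps. With the same kernels, SMCS and non-reversible parallel tempering (NRPT) have polynomial cost. For a bounded number of steps, the failure persists with uniformly mixing kernels. It also occurs with random-walk Metropolis updates in dimension $O(L^3)$. Under bounded density ratios, we prove an upper bound of the same exponential order. The cause of the failure is that the exchange step amplifies existing errors. On finite spaces, we show that the exchange rules obeying a maximum principle are exactly the factorized ones, and these rules have polynomial cost on our example.

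## 1 Introduction

Tempering is a standard way to sample a posterior distribution and compute its free energy. Nabika et al. [1] proposed SEMC, in which a chain at each temperature exchanges states with the samples stored at the previous temperature. They proved convergence for a fixed ladder, without a rate. In most of their experiments, SEMC matched or outperformed NRPT and SMCS. It fell behind under strong correlations, and additional MCMC steps closed the gap.

These findings suggest that SEMC might inherit the guarantees of its two parent methods, at least when enough MCMC steps are used. In this study, we show that it does not.

Our first result is a lower bound. On a symmetric target with specially constructed kernels, SEMC places almost all of its samples on one side unless the sample size is exponential in $L$. Its free energy error is then of order $L$. NRPT and SMCS sample the same problem at polynomial cost.

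Our second result locates the cause. In the large-sample limit, the correct sequence of distributions is an unstable solution of the SEMC recursion. At suitable exchange rates, this happens for every continuous exchange rule that depends only on the usual density ratio.

Our third result is a repair. A factorized rule, which accepts fewer exchanges than the Metropolis rule, removes the amplification.

Section 2 reviews the methods and earlier work. Section 3 gives the construction and the main theorem, and Section 4 compares the methods on it. Section 5 discusses the results, and Section 6 concludes. The appendices contain the proofs.

## 2 Background

### 2.1 Bayesian Inference

Let $p_0$ be the prior, $E$ the error function and $N$ the data size. For $0=\beta_0<\dots<\beta_L=1$, define

$$
p_l\propto e^{-\beta_lNE}p_0,\qquad w_l=e^{-(\beta_l-\beta_{l-1})NE},\qquad F=-\log p_0(e^{-NE}),
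$$

where $p(\varphi)=\int\varphi\,dp$. Let $K_l$ be a $p_l$-invariant MCMC kernel. We use the condition

$$
p_l\le Mp_{l-1},\qquad \epsilon p_l\le K_l(\theta,\cdot)\le Mp_l\qquad\text{for all }l\ge1\text{ and all }\theta. \tag{1}
$$

When $\epsilon>0$, every kernel mixes in $O(1/\epsilon)$ steps from every starting point.

Each method produces $T$ samples at level $l$. We write $\hat p_l$ for their empirical distribution when the level is completed. The free energy estimate is $\hat F=-\sum_l\log\hat p_{l-1}(w_l)$.

### 2.2 Replica Exchange Monte Carlo

Replica exchange [2] keeps one state at each level. An iteration redraws level $0$ from the prior, updates the other levels by their kernels, and attempts Metropolis exchanges between neighbors. NRPT [3] alternates between all even pairs and all odd pairs.

### 2.3 Sequential Monte Carlo Samplers

SMCS [4] resamples $T$ points multinomially with weights $w_l$ and applies $K_l^n$ to each. Its large-sample limit is the Feynman–Kac map $\mu\mapsto(w_l\mu)K_l^n/\mu(w_l)$. Under strong mixing and two-sided bounds on the weights, its error is bounded uniformly in $L$ [5]. Finke, Doucet and Johansen [6] extended this to samplers that run one chain per level with the same limiting map. Recent complexity bounds are given in [7].

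### 2.4 Sequential Exchange Monte Carlo

#### 2.4.1 Algorithm

We study Algorithm 3 of [1], allowing $n\ge1$ MCMC steps per exchange. Level $0$ consists of $T$ independent prior draws. At level $l\ge1$, the samples of level $l-1$ form a *pool*.

1. The first sample is copied from the pool with probability proportional to $w_l$.
2. The following is repeated $T-1$ times.
   - Apply $K_l^n$ to the last sample, obtaining $\theta$.
   - Choose $\theta'$ uniformly from the pool. With probability $\alpha(w_l(\theta),w_l(\theta'))$, record $\theta'$ and replace it in the pool by $\theta$. Otherwise, record $\theta$.

#### 2.4.2 Exchange Rule

An *exchange rule* is a continuous function $\alpha:(0,\infty)^2\to(0,1]$ satisfying detailed balance, $w\alpha(w,w')=w'\alpha(w',w)$. It extends continuously by $\alpha(w,0)=0$. We call it a *ratio rule* if $\alpha=f(w'/w)$, and *factorized* if $\alpha=\phi(w)\psi(w')$. SEMC uses the Metropolis rule $f(r)=\min(1,r)$. The exchange rate $J_l$ is the mean acceptance probability for independent $\theta\sim p_l$ and $\theta'\sim p_{l-1}$.

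#### 2.4.3 Related Results

J-walking [8], the equi-energy sampler [9] and interacting tempering [10] also propose stored samples, although they do not write states back. Del Moral and Doucet [11] proved level-uniform convergence of interacting MCMC for stable Feynman–Kac maps, and left more general maps open.

Two kinds of negative results are known for such samplers. The first derives slow convergence from a bottleneck [12, 13]. The second concerns the variance caused by reusing a growing history [14, 15]. In particular, the central limit theorem of [15] multiplies noise from $l$ levels earlier by $\sqrt{(2l)!}/l!$. Neither effect is responsible for our lower bound. It holds under (1) with $\epsilon>0$, and SEMC finishes each level before starting the next.

## 3 A Lower Bound for Sequential Exchange Monte Carlo

Throughout, $c$ and $C$ denote positive constants independent of $L,T,n,\epsilon$.

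### 3.1 Problem Setting

Let $p_0$ be uniform on $[-1,1]$, and let $L$ be a multiple of three. Divide $[0,1]$, from the origin outward, into four intervals $I_+,B_+,H_+,D_+$, with $I_+=[0,a]$. Denote their mirror images by $I_-,B_-,H_-,D_-$, and write $I=I_+\cup I_-$, and so on. We call the eight intervals *cells*.

Levels $3k+1,3k+2,3k+3$ form *cycle* $k$, for $0\le k<L/3$. Cycle $k$ uses the cells scaled by $a^k$. Thus, the cells of each cycle subdivide the set $I$ of the preceding cycle. The *ideal model* has the following weights, with weight zero outside the current cells.

| Level | Weights on $I,B,H,D$ | Blocks |
|---|---|---|
| $3k+1$ | $1,\ 1,\ \omega,\ 0$ | $B_+\cup H_-,\quad I_+,\quad I_-,\quad H_+,\quad B_-$ |
| $3k+2$ | $1,\ 1,\ \omega',\ 0$ | $I_+\cup H_+,\quad I_-,\quad H_-,\quad B_+\cup B_-$ |
| $3k+3$ | $1,\ 0,\ 0,\ 0$ | $I_+,\quad I_-$ |

A point of weight zero joins the block that contains the cell $I_\pm$ of its sign.

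Appendix A chooses the lengths and $\omega,\omega'\in(0,1)$ so that every exchange rate equals a prescribed $J$. For the Metropolis rule and $J=1/2$, one may take lengths in the proportion $2:1:27:21$, with $\omega=1/3$ and $\omega'=1/9$.

### 3.2 Setting the Inverse Temperatures

Let $Q$ be large. On $B,H,D$ of cycle $k$, set $E=Q^{-4k-1},Q^{-4k},Q^{-4k+1}$, respectively. Set $E=0$ on the last $I$. Remove the jumps by linear interpolation on intervals of total length $1/Q$, so that $E$ is continuous, even and nondecreasing in $|\theta|$.

In cycle $k$, let the increments $N(\beta_l-\beta_{l-1})$ be

$$
Q^{4k}\log(1/\omega),\qquad Q^{4k}\log(1/\omega'),\qquad Q^{4k+2},
$$

and let $N$ be the sum of all increments. As $Q\to\infty$, the weights $w_l$ converge to the ideal weights. Below, "large $Q$" is allowed to depend on $L$, but not on $T,n,\epsilon$.

### 3.3 MCMC Kernel

Let $G_l$ draw a new point from $p_l$ conditioned on the current block. For $0\le\epsilon\le1$, define the reversible kernel

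$$
K_l(\theta,\cdot)=(1-\epsilon)G_l(\theta,\cdot)+\epsilon p_l .
$$

The kernel $K_l^n$ has the same form, with $\epsilon$ replaced by $1-(1-\epsilon)^n\in[\epsilon,n\epsilon]$. The proofs for these kernels may therefore assume $n=1$.

### 3.4 Large-Sample Limit

Consider one level on a finite state space, with MCMC kernel $K$. Let $P_\mu$ be an MCMC update followed by an exchange attempt with a pool of fixed distribution $\mu$. Let $\nu[\mu]$ be the stationary distribution of $P_\mu$. Since exchanges alter the pool, we define

$$
\dot\mu_t=\nu[\mu_t]K-\nu[\mu_t],\qquad \mu_0=\mu,\qquad \Phi(\mu)=\int_0^1\nu[\mu_t]\,dt. \tag{2}
$$

Lemma B.1 shows that $\Phi$ describes one level of SEMC up to an error $O(T^{-1/2})$. Detailed balance gives $\Phi(p_{l-1})=p_l$.

### 3.5 Theoretical Limits

By symmetry, $p_L(\operatorname{sgn})=0$.

**Theorem 3.1.** *Fix $\delta\in(0,1)$. Take either the Metropolis rule and $J\in(0,1)$, or any ratio rule and $J\in(0,f(1)/2)$. There are $M,c,\epsilon_0,T_0>0$, independent of $L$, such that the following hold for large $Q$.*

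*(i) Condition (1) holds, and $|J_l-J|\le\delta$ for every $l$.*

*(ii) If $n\epsilon\le\epsilon_0$ and $T_0\le T\le e^{cL}$, then SEMC satisfies*

$$
\Pr\big(|\hat p_L(\operatorname{sgn})|\ge1-\delta\big)\ge1-\delta .
$$

*(iii) If, in addition, $T\ge L^2$ and the rule is Metropolis, then*

$$
\Pr\big(|\hat F-F|\ge cL\big)\ge1-\delta,\qquad \Pr\big(\hat F\le F-cL\big)\ge c .
$$

With $\epsilon=0$, a single problem defeats every $n$. With $\epsilon=\epsilon_0/n$ and fixed $n$, the kernels mix uniformly in $L$. The exponential order is optimal under (1).

**Theorem 3.2.** *Assume (1) on any state space, with $\epsilon=0$ allowed. For the Metropolis rule, all $n,T,L\ge1$ and $|\varphi|\le1$,*

$$
\mathbb E\big(\hat p_L(\varphi)-p_L(\varphi)\big)^2\le C^L/T,
$$

*where $C$ depends only on $M$.*

**Sketch of proof of Theorem 3.1.** Suppose that the pool has an excess of positive samples. At the first level of a cycle, the kernel moves this excess from $B_+$ to the higher-energy cell $H_-$. A chain at higher energy accepts high-energy proposals more readily. It therefore records too many samples from $H_+$ relative to $I_+$, although both cells are blocks by themselves. At the second level, the kernel transfers part of this new excess to $I_+$. The third level retains only $I$, so the next cycle starts with a larger imbalance.

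Sampling noise supplies an imbalance of order $T^{-1/2}$, and $O(\log T)$ cycles bring its magnitude close to one. The full proof is given in Appendix B, and Theorem 3.2 is proved in Appendix C.

## 4 Comparisons

This section uses the problem of Section 3 with large $Q$, any $n\ge1$, any $\epsilon\in[0,1]$ and $T\le e^L$. We write

$$
\mathrm{MSE}=\sup_{|\varphi|\le1}\mathbb E\big(\hat p_L(\varphi)-p_L(\varphi)\big)^2 .
$$

The proofs are in Appendix D.

### 4.1 Comparison with NRPT

**Theorem 4.1.** *For NRPT run for $T$ iterations, with no samples discarded, $\mathrm{MSE}\le C(1/T+L^2/T^2)$.*

### 4.2 Comparison with SMCS

**Theorem 4.2.** *For SMCS, $\mathrm{MSE}\le C\min(L,1/\epsilon)^2/T$.*

For fixed $\epsilon>0$, the required sample size is independent of $L$. Moreover, the SMCS estimate $e^{-\hat F}$ is unbiased for $e^{-F}$ [5]. Markov's inequality gives $\Pr(\hat F\le F-cL)\le e^{-cL}$, so the overestimation of the evidence in Theorem 3.1(iii) cannot occur for SMCS.

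### 4.3 Comparison with Factorized Exchange Rules

We say that a rule obeys the *maximum principle* if, for every level on a finite space and all $0<b\le b'$,

$$
bp_{l-1}\le\mu\le b'p_{l-1}\quad\Longrightarrow\quad \lambda bp_l\le\Phi(\mu)\le\lambda b'p_l\ \text{ for some }\lambda>0 .
$$

In other words, the largest relative error between two states cannot increase.

**Theorem 4.3.** *An exchange rule obeys the maximum principle if and only if it is factorized. On the problem of Section 3, SEMC with any fixed factorized rule satisfies $\mathrm{MSE}\le C\min(L,1/\epsilon)^2/T$.*

An example is

$$
\alpha(w,w')=\min(1,\tau/w)\min(1,w'/\tau),\qquad\tau>0. \tag{3}
$$

This product is the lower bound on the Metropolis probability that Mykland, Tierney and Yu [16] used for regeneration. If $\tau=p_{l-1}(w_l)$, its exchange rate is $p_{l-1}(\min(1,w_l/\tau))^2$. By Jensen's inequality, this is at least the square of the Metropolis rate.

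### 4.4 Random-Walk Metropolis Updates

The continuous experiments in [1] update one coordinate at a time with uniform proposals. The separation also holds for this kernel.

**Theorem 4.4.** *There is a problem in dimension $O(L^3)$, with a map to $[-1,1]$, for which the images of the samples satisfy Theorem 3.1(ii)–(iii) and the error bounds of Theorems 4.1–4.3 with $\epsilon=0$. Its exchange rates are within $\delta$ of $J$. Each kernel is one coordinatewise random-walk Metropolis sweep with prescribed step sizes in $\{1,3\}$, and every acceptance rate lies in $[1/6,1/2]$.*

## 5 Discussion

The three methods respond differently to an inaccurate previous level. SMCS reweights each point by a fixed function and then averages, so it obeys the maximum principle. NRPT is a single Markov chain with the correct stationary distribution. In SEMC, the effective weight of a pool point depends on where the chain spends its time, which in turn depends on the error in the pool. Identity (6) below measures this feedback exactly.

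The repair can be very small. In the ideal model, rule (3) with $\tau=1$ differs from the Metropolis rule only when both points lie in $H$. Rejecting some exchanges between points of equal energy thus reduces the cost from exponential to polynomial. Peskun's ordering [17] favors the Metropolis rule for a single reversible chain, but that preference does not extend to the recursion across levels.

The example is a worst case. Its kernels change with the level in a designed way, $N$ is very large, and we have not optimized $c$. It does not contradict the experiments of [1]. It shows that bounded weights, a constant exchange rate and uniform mixing cannot by themselves give SEMC a polynomial guarantee.

## 6 Conclusion and Future Work

For fixed ladders and kernels under (1), with $M$ large and $n\epsilon$ small, the worst-case sample size of SEMC is $e^{\Theta(L)}$. The lower bound holds on problems where both parent methods have polynomial cost.

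Two questions remain. We have not analyzed runs that adapt the temperatures and step sizes to the samples. Also, our maximum principle concerns the large-sample limit, and our finite-sample bound for factorized rules covers only the example. A general finite-sample bound for rule (3) would be a natural next step.

## Appendix A Detailed Problem Setting

### A.1 Choice of the Cells

Put $j=J/f(1)$. Suppose that the previous level gives masses $\eta$ and $1-\eta$ to weights $1$ and $u$. The exchange rate is then

$$
R(\eta,u)=\frac{f(1)\{\eta^2+u(1-\eta)^2\}+2f(u)\eta(1-\eta)}{\eta+u(1-\eta)} .
$$

Detailed balance gives $f(u)\le u$.

Let $\eta=p_1(I\cup B)$. Without $D$, the first exchange rate is $R\big(\omega\eta/(\omega\eta+1-\eta),\omega\big)$. It tends to $f(1)$ as $\omega\to1$, and to $f(1)(1-\eta)$ as $\omega\to0$. Under either hypothesis of Theorem 3.1, we can therefore fix $\omega<f(1)^2$ so that this rate exceeds $J$ for all $\eta$ near $j$.

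As $\omega'\to0$, we have $R(\eta,\omega')\to f(1)\eta$ and $p_2(I\cup B)\to1$. Choose a small $\omega'<f(1)^2$. By the intermediate value theorem, there is an $\eta$ near $j$ with $R(\eta,\omega')=J$.

Next, divide $I\cup B$ so that $p_2(I)=j$. The third rate is then $J$. Finally, giving $D$ prior mass $t$ multiplies the first rate by $1-t$, and we choose $t>0$ to make that rate $J$.

For $u\in\{\omega,\omega'\}$, these choices give

$$
f(1)^2-f(u)f(1/u)\ge f(1)^2-u>0. \tag{4}
$$

### A.2 Reduction to the Ideal Model

Fix $L$ and let $Q\to\infty$. The weights are at most one and converge to the ideal weights outside a finite set. Hence the distributions $p_l$, their restrictions to blocks and the exchange rates converge. In the ideal model, $p_{l-1}(w_l)$ and all block probabilities are bounded below independently of $l$ and $L$. This proves Theorem 3.1(i).

If every weight in an ideal pool is zero, we allow resampling from that pool by any rule. All estimates below are uniform in this rule, so we may use the rule of the actual run.

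For $T\le e^L$, the number of draws and their densities are bounded in terms of $L$. Coupling the draws, selections and acceptance decisions one at a time shows that, for large $Q$, the actual and ideal runs agree with probability at least $1-e^{-L}$. This applies to each of the methods. The free energy errors also agree up to $o(1)$, in probability, on the event that all ideal factors $\hat p_{l-1}(w_l)$ are positive. Since $e^{-L}\le1/T$, it suffices to treat the ideal model.

## Appendix B Proof of the Lower Bound

### B.1 One Level

Work on a finite space, and call a state *live* if its weight is positive. Assume that $K$ maps into the live states and that the live mass of the pool is bounded below. Both the algorithm and (2) conserve this mass. The next lemma uses the standard Poisson equation method of stochastic approximation [18].

**Lemma B.1.** *The map $\Phi$ is smooth in $(\mu,K)$, and $\Phi(\mu)\ge c\mu$ on live states. For an initial pool distribution $\mu$ and any first sample, the output $\hat p$ satisfies $\mathbb E|\hat p-\Phi(\mu)|^2\le C/T$.*

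*Proof.* For live $z$, we have $P_\mu(y,z)\ge c\mu(z)$. This uniform minorization shows that $\nu[\mu]$ is unique, and that both $\nu[\mu]$ and

$$
V_\mu(y)=\sum_{i\ge0}\big(\delta_yP_\mu^i-\nu[\mu]\big)
$$

are smooth with bounded derivatives. Hence $\Phi$ is smooth. Since $\dot\mu_t\ge-\mu_t$ and $\nu[\mu_t]\ge c\mu_t$ on live states, the lower bound follows.

Let $X_i$ be the $i$th sample, $X_i'$ its MCMC update, and $\hat\mu_i$ the current pool distribution. Then

$$
\hat\mu_{i+1}-\hat\mu_i=(\delta_{X_i'}-\delta_{X_{i+1}})/T .
$$

Write $V_i$ and $P_i$ for $V_{\hat\mu_i}$ and $P_{\hat\mu_i}$. We have

$$
\delta_{X_i}-\nu[\hat\mu_i]=\{V_i(X_{i+1})-P_iV_i(X_i)\}+\{V_i(X_i)-V_{i+1}(X_{i+1})\}+O(1/T).
$$

The first term is a bounded martingale increment, and the second telescopes. Every partial sum is therefore $O(\sqrt T)$ in $L^2$. The same holds for the martingale $\sum_i(\delta_{X_i'}-\delta_{X_i}K)$. Thus,

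$$
\hat\mu_j=\mu+\frac1T\sum_{i<j}\big(\nu[\hat\mu_i]K-\nu[\hat\mu_i]\big)+O_{L^2}(T^{-1/2}).
$$

Gronwall's inequality gives $\hat\mu_j=\mu_{j/T}+O_{L^2}(T^{-1/2})$. Averaging $\delta_{X_i}$ over $i$ completes the proof. ∎

Write $\nu=\nu[\mu_t]$ and $\rho=\nu K$, and suppress $t$. For live $y$, define

$$
g(y)=\sum_z\mu(z)\alpha(w(y),w(z)),\qquad h(y)=\sum_z\rho(z)\alpha(w(z),w(y)),\qquad q=h/g .
$$

Both $g$ and $h$ lie in $[c,1]$ and depend only on the weight of $y$. Stationarity reads $\nu=(1-g)\rho+h\mu$. Therefore,

$$
\dot\mu=g\rho-h\mu,\qquad \rho=q\mu+\dot\mu/g,\qquad \nu=q\mu+(1/g-1)\dot\mu . \tag{5}
$$

Suppose that $K$ resamples within blocks, and discard the states of weight zero from each block. Then $\rho$ and $\nu$ give each block the same mass, so its pool mass is constant. By (5), a block of constant weight has $\nu$-mass equal to $q$ times its pool mass.

We write $U\asymp V$ if $U=\gamma V$ with $c\le\gamma\le C$. In particular, $U$ and $V$ have the same sign.

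**Lemma B.2.** *Let the live states form two weight classes, $1$ and $2$, with the second weight equal to $\omega$ times the first. Let $K$ resample within blocks. Assume that the only block meeting both classes is $\{u,u'\}$, with $u$ in class $1$. Write $p=p_{l-1}$, index $\alpha,g,h,q$ by classes, and put*

$$
Y_t=\frac{\mu_t(u)}{p(u)}-\frac{\mu_t(u')}{p(u')},\qquad v_t=\dot\mu_t(u')=-\dot\mu_t(u),\qquad \Delta=\alpha_{11}\alpha_{22}-\alpha_{12}\alpha_{21}.
$$

*Then $v_t\asymp Y_0$ for $0\le t\le1$, and*

$$
q_2=\omega q_1+\kappa v_t,\qquad \kappa=\frac{\Delta}{\alpha_{21}g_1g_2}. \tag{6}
$$

*Proof.* Let $m_i$ and $r_i$ be the class masses under $\mu$ and $\rho$. Then

$$
g_i=\alpha_{i1}m_1+\alpha_{i2}m_2,\qquad h_i=\alpha_{1i}r_1+\alpha_{2i}r_2 .
$$

Using $\alpha_{12}=\omega\alpha_{21}$ and $v=\dot m_2$, we obtain

$$
v=\alpha_{21}(r_2m_1-\omega r_1m_2),\qquad h_2g_1-\omega h_1g_2=\Delta(r_2m_1-\omega r_1m_2).
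$$

This proves (6).

The block update forces $\rho(u')/p(u')=\omega\rho(u)/p(u)$. Substituting (5) and (6) gives

$$
v\left[\frac{\kappa\mu(u')+1/g_2}{p(u')}+\frac{\omega}{g_1p(u)}\right]=\omega q_1Y .
$$

The first numerator is nonnegative because $g_1\ge\alpha_{12}\mu(u')$. Hence $v_t\asymp Y_t$. Finally, $\dot Y=-v\{1/p(u)+1/p(u')\}$, so $Y_t\asymp Y_0$. ∎

### B.2 One Cycle

Within a cycle, the cell labels evolve as SEMC on eight states, and this system is the same in every cycle. We count points outside the current cells as belonging to $D_\pm$.

For an input distribution $\mu^0$ on the cells, let $\mu^1,\mu^2,\mu^3$ be its successive images under (2). Put $\Psi_\epsilon(\mu^0)=\mu^3(\operatorname{sgn})$. For the input $\mu^0=(1+x\operatorname{sgn})p_0$, with $|x|\le1$, define

$$
\Gamma_\epsilon(x)=\Psi_\epsilon(\mu^0),\qquad \Lambda_\epsilon(x)=\log\frac{\mu^0(w_1)\mu^1(w_2)\mu^2(I)}{a}.
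$$

By Lemma B.1, the mass of $I$ remains bounded below. Both functions are therefore smooth in $(x,\epsilon)$, and $\Gamma_\epsilon(0)=0$.

**Lemma B.3.** *For $0<|x|\le1$,*

$$
\Gamma_0(x)/x\ge1+c(1-x^2).
$$

*For the Metropolis rule, $\Lambda_0(-1)<0<\Lambda_0(1)$.*

*Proof.* A bar denotes the time average within the level under discussion. At the first level, apply Lemma B.2 with $(u,u')=(B_+,H_-)$. Here $Y_0=2x$, and (4) gives $\kappa v\asymp x$. With $z=p_0(w_1)$,

$$
\frac{\mu^1(I_\pm)}{p_1(I_\pm)}=z\bar q_1(1\pm x),\qquad \frac{\mu^1(H_+)}{p_1(H_+)}=z\big(\bar q_1+\overline{\kappa v}/\omega\big)(1+x).
$$

At the second level, take $(u,u')=(I_+,H_+)$. The last display gives $Y_0\asymp-x(1+x)$, so $\dot\mu_t(I_+)\asymp x(1+x)$. By (5),

$$
\mu^2(I_+)-\bar q_1\mu^1(I_+)\asymp x(1+x),\qquad \mu^2(I_-)=\bar q_1\mu^1(I_-).
$$

The masses of $I_+$ and $I_-$ are thus in the proportion $(1+x)(1+\gamma x):(1-x)$, with $c\le\gamma\le C$. The third level preserves this proportion. Consequently,

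$$
\Gamma_0(x)-x=\frac{\gamma x(1-x^2)}{2+\gamma x(1+x)} .
$$

The denominator is bounded, and it is positive because it is a positive multiple of $\mu^2(I)$. This proves the first claim.

For the Metropolis rule, $q_1=1/\mu_t(w)$. When $x=-1$, we have $v<0$ at the first level, so $\mu_t(w)$ increases and $\mu^0(w_1)\mu^1(I)<a$. At the second level $v=0$, so $\mu^1(w_2)\mu^2(I)=\mu^1(I)$. Hence $\Lambda_0(-1)<0$.

When $x=1$, the first inequality is reversed. At the second level, (5) gives $\nu(I_+)\ge\mu_t(I_+)/\mu_t(w)$. This ratio is at most one, and its numerator and denominator grow at rates $|v|$ and $(1-\omega')|v|$. It therefore increases, which yields $\mu^1(w_2)\mu^2(I)\ge\mu^1(I)$. Hence $\Lambda_0(1)>0$. ∎

We now return to finite $T$ and put $x_k=\hat p_{3k}(\operatorname{sgn})$. Mark the first sample of each level $l\ge1$ as a *copy*, and let it keep this mark if it is later taken from a pool. Let $\ell_k$ be the number of copies at level $3k$. Let $\mathcal F_k$ record the run through level $3k$, except that each draw in $[-a^k,a^k]$ is reported only by the half of that interval that contains it.

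**Lemma B.4.** *We have $\ell_k\le3k$, $\mathbb E\ell_k\le e$, and*

$$
\mathbb E\big[(x_{k+1}-\Gamma_\epsilon(x_k))^2\mid\mathcal F_k\big]\le C(1/T+\ell_k^2/T^2). \tag{7}
$$

*For small $\epsilon$ and every $A\ge1$, there is $c_A>0$ such that, for large $T$ and either sign $s$,*

$$
\Pr\big(sx_{k+1}\ge A/\sqrt T\mid\mathcal F_k\big)\ge c_A\quad\text{on }\{|x_k|\le A/\sqrt T,\ \ell_k\le\sqrt T\}. \tag{8}
$$

*Proof.* Before each exchange, the kernel replaces the current point by a new draw. That draw is either recorded or placed in the pool, and a point taken from the pool is never returned. Hence the unmarked samples of a level are distinct draws.

Each level creates one copy. An older copy survives only if its pool position is selected, which has probability $1-(1-1/T)^{T-1}\le1-1/e$. This gives both bounds on $\ell_k$.

Through level $3k$, each half of $[-a^k,a^k]$ has weight one and lies in a single block. The position of a draw within that half has therefore had no effect on the run. Given $\mathcal F_k$, the unmarked samples are independent and uniform on their respective halves.

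Their cell counts are thus multinomial. The input histogram $\hat\mu$ differs from $(1+x_k\operatorname{sgn})p_0$ by $O(T^{-1/2}+\ell_k/T)$ in conditional $L^2$. Three applications of Lemma B.1 give (7). Here, the event that a histogram has less than half its limiting mass on $I$ contributes at most the same order, by Chebyshev's inequality. The argument also gives the bound (7) for the errors of the three factors $\hat p_{l-1}(w_l)$.

For (8), let $\mathbf d=\delta_{I_-}-\delta_{B_-}$. When $\epsilon=0$, both cells lie in blocks of constant weight one at the first two levels. Moving mass between them leaves all class masses, and hence $q$, unchanged. It therefore rescales $\mu^2(I_-)$ and leaves $\mu^2(I_+)$ fixed. The derivative of $\Psi_0$ at $p_0$ along $\mathbf d$ is thus nonzero, and it stays bounded away from zero for small $\epsilon$.

On the event in (8), $\hat\mu=p_0+(\zeta+O(A))/\sqrt T$, where $\zeta$ is the normalized multinomial fluctuation. Its Gaussian limit is nondegenerate on the vectors that sum to zero on each side, and $\mathbf d$ is such a vector. For each fixed real $b$, the event $|\zeta-b\mathbf d|\le1$ therefore has probability bounded below for large $T$.

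Choose the sign and size of $b$ so that $s\Psi_\epsilon(\hat\mu)\ge(A+C')/\sqrt T$ on this event. Given $\hat\mu$, the remaining error has mean square at most $C/T$. For large $C'$, it is smaller than $C'/\sqrt T$ with probability at least $1/2$. This proves (8). ∎

### B.3 Proof of Theorem 3.1(ii)–(iii)

We follow the usual scheme for escape from an unstable point [19]: noise first displaces the process, and the drift then carries it away. We may assume that $\delta$ is small.

As $\epsilon\to0$, the ratio $\Gamma_\epsilon(x)/x$ converges uniformly to $\Gamma_0(x)/x$. By Lemma B.3, there are $\sigma,\epsilon_0>0$ such that

$$
\operatorname{sgn}(x)\Gamma_\epsilon(x)\ge(1+2\sigma)\min(|x|,1-\delta)\qquad(\epsilon\le\epsilon_0). \tag{9}
$$

Put $b_i=\min\{1-\delta,(1+\sigma)^iA/\sqrt T\}$. Suppose that $sx_k\ge b_i$ and $\ell_k\le\sqrt T$. By (7) and (9), $sx_{k+1}\ge b_{i+1}$ except with conditional probability $C/(Tb_i^2)$. Over $R$ cycles, these probabilities sum to at most $C/A^2+CR/T$.

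Choose $A\ge2$ so that $C/A^2\le\delta/4$. Then choose $R_0$ so that $(1-c_A)^{R_0}\le\delta/4$, and put

$$
R_1=R_0+\left\lceil\frac{\log\sqrt T}{\log(1+\sigma)}\right\rceil .
$$

Consider any stretch of $R\ge R_1$ cycles. We use (8) until $|x_k|\ge A/\sqrt T$, and the preceding estimate afterward. Except with probability

$$
\delta/2+CR/T+\Pr\big(\ell_k>\sqrt T\text{ somewhere in the stretch}\big), \tag{10}
$$

there is a sign $s$ such that $sx_k\ge1-\delta$ from $R_1$ cycles after the start until the end of the stretch.

For (ii), use the last $R_1$ cycles. They are available when $T_0\le T\le e^{cL}$ and $c$ is small. The last term of (10) is at most $eR_1/\sqrt T$. Hence (10) is at most $3\delta/4$ for large $T_0$, which leaves room for the coupling error of Appendix A.2.

For (iii), use all $L/3$ cycles. Now $\ell_k\le L\le\sqrt T$, and $CR/T\le C/\sqrt T$. By Lemma B.3 and continuity, for small $\delta$ and $\epsilon_0$ there is $c_1>0$ such that $s\Lambda_\epsilon(x)\ge2c_1$ whenever $sx\ge1-\delta$.

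The true product of the three normalizing ratios in a cycle is $a$. By the proof of Lemma B.4, each cycle therefore contributes $\Lambda_\epsilon(x_k)$ to $F-\hat F$, up to an error $c_1$, except with total probability $CL/T$. Since $\Lambda_\epsilon$ is bounded,

$$
s(F-\hat F)\ge c_1(L/3-R_1)-CR_1\ge c_1L/6
$$

when $c$ is small. This proves the first claim.

For the second claim, note that $|x_0|\le A/\sqrt T$ with probability at least $1/2$. Apply (8) to the first cycle with $s=+$. The positive sign then grows and persists with conditional probability at least $1/2$. Hence $F-\hat F\ge c_1L/6$ with probability at least $c_A/4-C/\sqrt T$. Increasing $T_0$ and decreasing $c$ completes the proof. ∎

## Appendix C Proof of the Upper Bound

Fix a level, put $K=K_l^n$, and use the notation $X_i,X_i',\hat\mu_i$ of Lemma B.1. Note that $K(\theta,\cdot)\le Mp_l$. Define

$$
e(i)=\sup_{|\psi|\le1}\|(\hat\mu_i-p_{l-1})(\psi)\|_{L^2}.
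$$

The kernel $P=P_{p_{l-1}}$ preserves $p_l$. Since $p_l\le Mp_{l-1}$, the Metropolis exchange gives $P(\theta,\cdot)\ge p_l/M$. For $|\varphi|\le2$ with $p_l(\varphi)=0$, there is therefore a solution of $V-PV=\varphi$ with $|V|\le C$. Moreover,

$$
|(P_{\hat\mu_i}-P)V(X_i)|\le M\int p_l(dy)\left|\int(\hat\mu_i-p_{l-1})(dz)\,\alpha(w_l(y),w_l(z))\{V(z)-V(y)\}\right| .
$$

By Minkowski's inequality, the right side has $L^2$ norm at most $Ce(i)$. Separating the martingale and telescoping terms gives

$$
\Big\|\sum_{i\le j}\varphi(X_i)\Big\|_{L^2}\le C\sqrt T+C\sum_{i<j}e(i). \tag{11}
$$

The quantity $T(\hat\mu_j-\hat\mu_1)(\psi)$ equals $\sum_{i<j}(K\psi-\psi)(X_i)$, plus a martingale with bounded increments, plus $O(1)$. Since $p_l(K\psi-\psi)=0$, inequality (11) yields

$$
e(j)\le e(1)+\frac C{\sqrt T}+\frac CT\sum_{i<j}e(i).
$$

By Gronwall's inequality and (11), the error at level $l$ is at most $C(e(1)+T^{-1/2})$. Here $e(1)$ is the error at level $l-1$, and the error at level $0$ is at most $T^{-1/2}$. Induction proves Theorem 3.2. ∎

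## Appendix D Proofs of the Comparisons

### D.1 NRPT

Treat level $0$ as a single block, and put $\mathbf K=\bigotimes K_l$ and $\mathbf G=\bigotimes G_l$. Let $S_e,S_o$ be the even and odd exchange kernels, and put $P_e=\mathbf GS_e\mathbf G$ and $P_o=\mathbf GS_o\mathbf G$. Since $\mathbf K=\mathbf{GK}=\mathbf{KG}$,

$$
\mathbf KS_e\mathbf KS_o\mathbf K=\mathbf KP_e\mathbf KP_o\mathbf K .
$$

We show that $\|P_e\mathbf KP_o\|\le1-c$ on mean-zero functions in $L^2(\bigotimes p_l)$.

Divide the levels into windows $\{3k,3k+1,3k+2\}$, adding level $L$ to the last window. The operators $P_e$ and $P_o$ are tensor products over pairs. The factors for pairs that cross windows are contractions, and they can be moved to the far left and far right of $P_e\mathbf KP_o$. What remains is a tensor product over windows. Its norm on mean-zero functions is the largest such norm of a window.

Within a window, the operators act through finitely many block labels. We need two facts.

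*The block updates and exchanges connect all configurations.* Move the replica at level $3k$ into $I$. The first three replicas can then be permuted freely. At level $3k$, a replica can reach any cell of its sign. At level $3k+1$, it can change sign through $B_+\cup H_-$. All three can therefore be brought into $I_+$. In the last window, exchange the final two levels and repeat.

*No pair kernel has eigenvalue $-1$.* It suffices to reach, from each state, a state with positive holding probability.

- For $(3k,3k+1)$, the hotter replica may be drawn in $D$, and the exchange is rejected.
- For $(3k+1,3k+2)$, any replica outside $I_-$ can reach both weight classes. Thus, either both replicas are in $I_-$, or we can make the hotter one the lighter, in which case rejection is possible.
- For $(L-1,L)$, either both replicas are in $I_-$, or after at most one exchange the hotter one can be drawn outside $I$.

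Suppose that a window has norm one. Then its three factors successively preserve the norm of some nonzero mean-zero function. Each factor is a self-adjoint contraction without eigenvalue $-1$, so each fixes that function. By connectivity, the function is constant, which is a contradiction. There are finitely many types of window, and the norm is continuous in $\epsilon\in[0,1]$. This gives the uniform bound $1-c$.

After the first update, the joint density is at most $M^L$. After $CL$ iterations, its $L^2$ norm is at most two. From then on, for a bounded centered function, the expected product of its values at lag $i$ is $O(e^{-ci})$. These iterations contribute $O(1/T)$ to the MSE, and the first $CL$ contribute $O(L^2/T^2)$. This proves Theorem 4.1. ∎

### D.2 The Maximum Principle

Let $\alpha=\phi(w)\psi(w')$. Detailed balance gives $\psi(w)\propto w\phi(w)$, so $q=\lambda_tw$ for a scalar $\lambda_t>0$. On live states, put $\xi=\mu_t/p_{l-1}$ and $\chi=\nu/(qp_{l-1})$. Let $K^*$ be the time reversal of $K$ with respect to $p_l$. Stationarity and (5) become

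$$
\chi=(1-g)K^*\chi+g\xi,\qquad \dot\xi=h(K^*\chi-\xi).
$$

The first equation makes each value of $\chi$ an average of values of $\xi$. The second is then an evolution by a Markov generator. Hence $\xi$ and $\chi$ remain in $[b,b']$. Integrating $\nu=\lambda_tw\,p_{l-1}\chi$ over time proves the maximum principle.

Conversely, suppose that $\Delta=0$ for every pair of weights. Detailed balance gives

$$
\alpha(w,w')^2=(w'/w)\,\alpha(w,w)\,\alpha(w',w'),
$$

so $\alpha$ is factorized.

Otherwise, choose two weights with $\Delta\ne0$. Take four states that are equally likely under $p_{l-1}$: singleton blocks $y_1,y_2$ in classes $1,2$, and a mixed block $\{u,u'\}$. Let $\mu$ be proportional to $1,2$ on $y_1,y_2$. Assign $1$ and $2$ to $u,u'$ in the order that makes $\Delta Y_0>0$. Lemma B.2 gives $q_2>\omega q_1$ at all times. The ratio of the densities at $y_2$ and $y_1$ therefore rises above two, which violates the principle. ∎

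### D.3 Error Bounds for SMCS and Factorized Rules

The proof of (7) applies to any exchange rule. It also applies to SMCS, with $\ell_k=0$ and the Feynman–Kac map in place of $\Phi$. In both cases considered here, the maximum principle shows that the imbalance between $I_+$ and $I_-$ before the third level has magnitude at most $|x|$.

For SMCS, the third level multiplies this imbalance by $1-\epsilon$. For SEMC, let $y_t$ be the imbalance of the pool on $I$, and let $z_t=\nu[\mu_t](\operatorname{sgn})$. Then

$$
z=(1-g)(1-\epsilon)z+gy,\qquad \dot y=\alpha(1,1)\{(1-\epsilon)z-y\}.
$$

It follows that $|z_t|\le|y_t|\le e^{-\alpha(1,1)\epsilon t}|y_0|$. In both cases, $|\Gamma_\epsilon(x)|\le(1-c\epsilon)|x|$.

Since $\mathbb E\ell_k^2\le eT$, inequality (7) gives

$$
\|x_{k+1}\|_{L^2}\le(1-c\epsilon)\|x_k\|_{L^2}+C/\sqrt T .
$$

Thus, $\|x_{L/3}\|_{L^2}\le C\min(L,1/\epsilon)/\sqrt T$. Given $\mathcal F_{L/3}$, the unmarked final samples are independent and uniform on their halves, so the bound extends to every $|\varphi|\le1$. This completes the proofs of Theorems 4.2 and 4.3. ∎

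### D.4 Random-Walk Metropolis Updates

Use the error function of Section 3.2 without interpolation. It is constant on $2L+2$ intervals, which we call *atoms*: the cells $B_\pm,H_\pm,D_\pm$ of all cycles and the last $I_\pm$. For large $Q$, every block at level $l$ contains an atom of $p_l$-mass at least $c$.

For each level and each block, join the heaviest atom to every other atom of the block. Repeat this star $\lceil C'L\rceil$ times. Include level $0$ as a single block. This gives a connected multigraph with $d=O(L^3)$ edges, each assigned to a level.

We encode its vertices by edge parities, as in the worm algorithm [20]. Fix a root $o$. A vector $z\in\{0,1\}^d$ has *label* $y$ if the odd-degree vertices of the corresponding edge set form $\{o\}\triangle\{y\}$. The vectors with a given label form a coset of the cycle space, so all labels have equally many vectors. Flipping an edge gives another labeled vector exactly when that edge is incident to the current label. The label then moves across the edge.

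On $([0,1]\cup[2,3])^d$, let $z_i$ indicate the interval containing $\theta_i$. Give a point with label $y$ the energy of $y$ and prior density proportional to $p_0(y)$. Unlabeled points have density zero. The label then has distribution $p_l$ at every level, and the free energy and exchange rates are unchanged.

At level $l$, use step size $3$ for the edges of that level and step size $1$ for all others. Sweep the coordinates star by star.

- With step size $1$, the acceptance probability is $1/2$, and the label does not change.
- With step size $3$, the proposal falls in each of the two intervals with probability $1/6$. The acceptance probability lies in $[1/6,1/3]$, and the label makes a lazy Metropolis move along the edge.

The label is therefore a Markov chain that preserves $p_l$ and stays in its block. During one pass through a star with center $y^*$, it ends at $y^*$ with probability at least

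$$
\frac16\prod_y\left(1-\frac{p_l(y)}{6p_l(y^*)}\right)\ge\frac16\left(\frac56\right)^{1/c}.
$$

For large $C'$, one or more sweeps thus reproduce the block update of the label within total variation distance $e^{-3L}/2$.

Finally, add $\lceil C'L\rceil$ independent uniform coordinates on $[0,1]$, each with step size $1$. Their sum modulo one is refreshed during a sweep except with probability at most $2^{-C'L}$. Map a point to $[-1,1]$ by using this sum as its relative position within the labeled atom.

Each application of $K_l^n$ then agrees with $G_l$ on the image, except with probability $e^{-3L}$. A run uses at most $(L+1)e^L$ applications. It can therefore be coupled with the one-dimensional run with failure probability at most $e^{-L}$, and the conclusions transfer as in Appendix A.2. This proves Theorem 4.4. ∎

## References

1. T. Nabika, K. Nagata, S. Katakami, M. Mizumaki and M. Okada. Sequential exchange Monte Carlo: A sampling method for Bayesian data analysis without parameter tuning. arXiv:2502.17858.
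2. K. Hukushima and K. Nemoto. Exchange Monte Carlo method and application to spin glass simulations. *J. Phys. Soc. Jpn.* 65, 1996.
3. S. Syed, A. Bouchard-Côté, G. Deligiannidis and A. Doucet. Non-reversible parallel tempering: A scalable highly parallel MCMC scheme. *J. R. Stat. Soc. B* 84, 2022.
4. P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68, 2006.
5. P. Del Moral. *Feynman–Kac Formulae.* Springer, 2004.
6. A. Finke, A. Doucet and A. M. Johansen. Limit theorems for sequential MCMC methods. arXiv:1807.01057.
7. Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
8. D. D. Frantz, D. L. Freeman and J. D. Doll. Reducing quasi-ergodic behavior in Monte Carlo simulations by J-walking. *J. Chem. Phys.* 93, 1990.
9. S. C. Kou, Q. Zhou and W. H. Wong. Equi-energy sampler with applications in statistical inference and statistical mechanics. *Ann. Statist.* 34, 2006.
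10. G. Fort, E. Moulines and P. Priouret. Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. arXiv:1203.3036.
11. P. Del Moral and A. Doucet. Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued equations. *Ann. Appl. Probab.* 20, 2010.
12. S. C. Schmidler and D. B. Woodard. Lower bounds on the convergence rates of adaptive MCMC methods. Technical report.
13. M. Ebbers and M. Löwe. Equi-energy sampling does not converge rapidly on the mean-field Potts model with three colors close to the critical temperature. arXiv:1904.00394.
14. Y. F. Atchadé. A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. arXiv:0901.1378.
15. B. Bercu, P. Del Moral and A. Doucet. Fluctuations of interacting Markov chain Monte Carlo methods. *Stochastic Process. Appl.* 122, 2012.
16. P. Mykland, L. Tierney and B. Yu. Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* 90, 1995.
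17. P. H. Peskun. Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60, 1973.
18. A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.
19. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
20. N. Prokof'ev and B. Svistunov. Worm algorithms for classical statistical models. *Phys. Rev. Lett.* 87, 2001.
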